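# Bandit Client Scheduling for Federated Learning: The Optimal Regret Decreases with the Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round of wireless federated learning (FL), an access point schedules $N$ of $K$ clients and waits for the slowest. Xia et al. modeled this as a bandit problem in which a set of clients is worth the smallest of their mean rewards. They proved a regret bound of order $N^3K\Delta_{\max}\Delta^{-2}\ln T$, where $\Delta$ is the gap between the $N$-th and $(N+1)$-th best clients. General semi-bandit results reduce this to $O(K\Delta^{-1}\ln T)$ and $O(\sqrt{KT\ln T})$. We show that the optimal regret is smaller and decreases with $N$. First, we give a batched elimination algorithm (CS-BE) whose regret is both $O(\frac{K}{N\Delta}\ln(2NT))$ and $O(\sqrt{KT\ln(N+1)/N})$. It needs neither the horizon nor independence between clients. A matching lower bound determines the minimax regret, up to a universal constant, for all $K$, $N$ and $T$. Second, we add a certification step (CS-BE-C) that keeps both bounds and attains the exact optimal coefficient of $\ln T$ for independent clients whose $N$-th best mean is not tied.

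**Index Terms:** Federated learning, client scheduling, multi-armed bandit (MAB), bottleneck reward, minimax regret

## I. Introduction

Federated learning trains a shared model on data that stay on the clients [2]. In a wireless network only a few clients can upload in each round, and the round ends when the last of them finishes. Their delays depend on channel quality and processor load, which the access point (AP) usually does not know. It must therefore learn whom to schedule while training proceeds.

Xia et al. [1] posed this client scheduling (CS) task as an MAB problem. In their ideal scenario, all clients are available and hold statistically identical data. Their Theorem 1 bounds the regret of the CS-UCB algorithm by

$$\Delta_{\max}\Big[\frac{4N^2(N+1)K\ln T}{\Delta^2}+\frac KN+1+K+\frac{\pi^2}{3}NK\Big],\tag{1}$$

where $\Delta_{\max}\ge\Delta$ is the largest gap between sums of $N$ means.

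Related results fall into three groups. The first gives better upper bounds for the same regret. Ben Ami et al. [3], working with a more general history-dependent reward, obtain a factor $N$ in place of $N^3$. The analysis of combinatorial UCB for max-norm Lipschitz rewards gives $O(\sqrt{KT\ln T})$ [4]. Results for the sum of rewards also apply. They give $O(\sum_{k>N}\Delta_k^{-1}\ln T)$ [5], where $\Delta_k$ is the gap of client $k$, and, for Bernoulli rewards, the asymptotic coefficient $\sum_{k>N}\Delta_k/\mathrm{kl}(\mu_k,\mu_N)$ [6], [7]. For $K\ge2N$, these are the best previous guarantees we know.

The second group expresses optimal asymptotic coefficients of structured bandits as optimization problems [8]–[10], without determining the minimax rate. The third concerns neighboring objectives: pure exploration with a bottleneck reward [11], expected extremes of the realized outcomes [12]–[14], and the smallest cumulative reward among users who can exchange arms [15].

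The bounds in the first group charge separately for exploring each slow client. Yet a round with $N$ slow clients has the same bottleneck as a round containing only the slowest of them. A similar remark is used in [3] to motivate selecting slow clients for their data. We use it to share the cost of exploration. Our contributions are the following.

- We propose CS-BE and prove the regret bound $O(H\ln(2NT))$, where $H=\Delta^{-1}+N^{-1}\sum_{k>N}\Delta_k^{-1}$. The coefficient of $\ln T$ in (1) is at least $4N^4H$. For equal gaps, the gain over [5] is of order $\min\{N,K-N\}$.
- We prove that the minimax regret is $\Theta(\min\{T,\sqrt{KT\ln(N+1)/N}\})$ and that CS-BE attains it.
- We identify the optimal coefficient of $\ln T$ as the value of a polynomial-size scheduling program. CS-BE-C attains it together with both finite-time bounds.
- We show that a new algorithm is needed, because the regret of CS-UCB can be as large as order $N^2H\ln T$.

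Section II states the problem. Sections III and IV treat finite and long horizons, respectively. Section V compares the bounds numerically, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Training Latency

We adopt the ideal scenario of [1]. The clients form the set $\mathcal K=\{1,\dots,K\}$, and there are $N$ channels, with $1\le N<K$. Put $\kappa=\lceil K/N\rceil$. A *super arm* is a set of exactly $N$ clients.

In round $t$, client $k$ has delay $\tau_k(t)\in[0,\tau_{\max}]$ and reward $r_k(t)=1-\tau_k(t)/\tau_{\max}$. The reward vectors are i.i.d. over rounds. Within a round, their coordinates may be arbitrarily dependent. The AP selects a super arm $\mathcal S(t)$ and observes $r_k(t)$ for $k\in\mathcal S(t)$. We write $z_k(t)$ for the number of selections of $k$ up to round $t$.

### B. Problem Formulation

Let $\nu_k$ be the law of $r_k(t)$ and $\mu_k$ its mean. For the analysis only, order the clients so that $\mu_1\ge\dots\ge\mu_K$. A super arm has value $\mu(\mathcal S)=\min_{k\in\mathcal S}\mu_k$. Thus $\mathcal S^*=\{1,\dots,N\}$ is optimal, with value $\mu^*=\mu_N$. Define

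$$\Delta_k=(\mu^*-\mu_k)^+,\qquad \Delta=\Delta_{N+1},\qquad \Delta(\mathcal S)=\mu^*-\mu(\mathcal S)=\max_{k\in\mathcal S}\Delta_k .$$

The regret of a policy is

$$\Sigma(T)=T\mu^*-\mathbb E\sum_{t=1}^T\mu(\mathcal S(t)).\tag{2}$$

This is the quantity bounded in [1, Theorem 1], as the first line of its proof shows. That paper identifies $\mu(\mathcal S)$ with $\mathbb E\min_{k\in\mathcal S}r_k(t)$. The two differ in general, and all our results concern (2).

As in (1), gap-dependent statements require a unique optimal super arm, that is, $\Delta>0$. In that case we define

$$H=\frac1\Delta+\frac1N\sum_{k>N}\frac1{\Delta_k}=\frac1N\sum_{k=1}^K\frac1{\max\{\Delta_k,\Delta\}},\qquad\text{so that}\qquad \frac\kappa2\le H\le\frac K{N\Delta}.\tag{3}$$

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. Also, $\ln^+x=\max\{\ln x,0\}$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

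## III. Scheduling over a Finite Horizon

This section explains what CS-UCB loses, presents CS-BE, and gives matching upper and lower bounds.

### A. Limitation of CS-UCB

After initialization, CS-UCB selects the $N$ largest values of the sample mean plus $\sqrt{(N+1)\ln t/z_k(t-1)}$. Very fast clients therefore keep their channels, and the others are explored one at a time.

**Proposition 1.** *Let $0<\Delta\le1/4$. Let the rewards be constant, equal to $3/4$ for $k<N$, to $1/4$ for $k=N$, and to $1/4-\Delta$ for $k>N$. Then CS-UCB satisfies*

$$\liminf_{T\to\infty}\frac{\Sigma(T)}{\ln T}\ge\frac{3(N+1)(K-N)}{4\Delta},$$

*which is at least $\frac38N^2H$ when $K\ge2N$.*

*Proof:* See Appendix A.

### B. Proposed Algorithm

The basic operation is a *sweep of depth $n$* of a set $\mathcal B$ with $|\mathcal B|\ge N$. Cover $\mathcal B$ by $\lceil|\mathcal B|/N\rceil$ super arms contained in $\mathcal B$, with no client in more than two, and play each $n$ times. For $k\in\mathcal B$, the sweep returns the mean $y_k$ of its first $n$ observations of $k$.

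**Algorithm 1: Elim$(h)$, for a horizon parameter $h\ge1$.** Set $\mathcal A_0=\mathcal K$. For $\ell=0,1,\dots$:

1. If $|\mathcal A_\ell|=N$, *commit*: play $\mathcal A_\ell$ from now on. Otherwise perform steps 2–4, which form *phase $\ell$*.
2. Set $\epsilon_\ell=2^{-\ell}$, $g_\ell=\lceil|\mathcal A_\ell|/N\rceil$, $d_\ell=4^\ell g_\ell$, and
$$L_\ell=\ln(8N)+\ln^+(h/d_\ell),\qquad n_\ell=\lceil2\cdot4^\ell L_\ell\rceil .$$
3. *Tournament.* Set $\mathcal B_0=\mathcal A_\ell$. For $j=0,1,\dots$, while $|\mathcal B_j|>N$, sweep $\mathcal B_j$ with depth $2^jn_\ell$ and let $\mathcal B_{j+1}$ consist of its $N\lceil g_\ell/16^{j+1}\rceil$ clients with the largest $y_k$. Call the final set of $N$ clients $\mathcal W$.
4. *Closing sweep.* Sweep $\mathcal A_\ell$ with depth $n_\ell$, and set
$$\mathcal A_{\ell+1}=\Big\{k\in\mathcal A_\ell:\ y_k\ge\min_{k'\in\mathcal W}y_{k'}-\epsilon_\ell\Big\}.$$

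Since $\mathcal W\subseteq\mathcal A_{\ell+1}$, at least $N$ clients always remain. The tournament adapts median elimination [16], [17], and it is what allows $\ln N$ in place of $\ln K$. The phases and horizon-dependent confidence levels follow ideas of [18]–[20].

To remove the horizon parameter, **CS-BE** interleaves two *copies*. Each copy is a sequence of fresh *runs* of Algorithm 1, indexed by $i=0,1,\dots$, and each run uses only its own observations.

- Copy 1 runs Elim$(2^i)$ for $2^i$ rounds.
- Copy 2 runs Elim$(p_i^3)$ for $p_i=(2N)^{2^i}$ rounds.

Each copy keeps a *meter*, which grows by $\epsilon_\ell$ for each round it plays in a phase $\ell$. Committed rounds add nothing. Every round goes to the copy with the smaller meter, with ties going to copy 1. This applies regret balancing [21] to the two standard restart schedules [22].

### C. Upper Bound on Regret

**Theorem 1.** *For all $1\le N<K$, every instance and every $T\ge1$, CS-BE satisfies*

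$$\Sigma(T)\lesssim\sqrt{\frac{KT\ln(N+1)}{N}}.\tag{4}$$

*If $\Delta>0$, it also satisfies*

$$\Sigma(T)\lesssim H\ln(2NT)\le\frac{K}{N\Delta}\ln(2NT).\tag{5}$$

*Proof:* See Appendix B.

The dependence on the number of channels thus changes from $N^3$ in (1) to $1/N$ in (5). We have not optimized the universal constants. Every round uses exactly $N$ clients, which is all that the FL convergence bound of [1, Theorem 2] asks of the schedule.

### D. Lower Bound on Regret

**Theorem 2.** *For all $1\le N<K$, every $T\ge1$ and every policy, some instance with independent Bernoulli rewards has*

$$\Sigma(T)\ge\frac1{40}\min\Big\{T,\sqrt{\frac{KT\ln(N+1)}N}\Big\}.$$

*Proof:* See Appendix C.

Since $\Sigma(T)\le T$ always holds, Theorems 1 and 2 determine the minimax regret up to a universal factor. The rate passes from the bandit rate $\sqrt{KT}$ at $N=1$ to the full-information rate $\sqrt{T\ln K}$ at $N=K-1$.

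## IV. Scheduling over a Long Horizon

We now fix the instance and determine the best coefficient of $\ln T$.

### A. Problem Reformulation

For a law $\nu$ on $[0,1]$, let $I(\nu,\theta)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean larger than $\theta$. In particular, $I(\nu,1)=\infty$. Honda and Takemura [23] proved that, for $0<\theta<1$,

$$I(\nu,\theta)=\max_{0\le\lambda\le1}\mathbb E_{Z\sim\nu}\ln\Big(1-\lambda+\lambda\frac{1-Z}{1-\theta}\Big).\tag{6}$$

Assume $\Delta>0$, and put $w_k=1/I(\nu_k,\mu^*)$ for $k>N$. Pinsker's inequality gives $w_k\le1/(2\Delta_k^2)$, and (6) gives $w_k>0$ when $\mu^*<1$.

Ruling out client $k$ takes about $w_k\ln T$ observations. The least regret at which these can be collected, per unit of $\ln T$, is

$$C^*=\min_{x\ge0}\ \sum_{\mathcal S\ne\mathcal S^*}x_{\mathcal S}\,\Delta(\mathcal S)\qquad\text{s.t.}\qquad\sum_{\mathcal S\ni k}x_{\mathcal S}\ge w_k\quad\text{for all }k>N.\tag{7}$$

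This is a program of Graves–Lai type [8] with exponentially many variables. It becomes tractable when the channels are viewed as parallel machines.

**Lemma 1.** *An optimal solution of (7), supported on $O(K^2)$ super arms, can be obtained from a linear program with $O(K^2)$ variables and constraints. Moreover, with an empty maximum read as zero,*

$$\max\Big\{\max_{k>N}\Delta_kw_k,\ \frac1N\sum_{k>N}\Delta_kw_k\Big\}\le C^*\le\frac1N\sum_{k>N}\Delta_kw_k+\int_0^1\max_{k:\Delta_k>u}w_k\,du\le H.\tag{8}$$

*If $\nu_{N+1}=\dots=\nu_K$, then $C^*=\sum_{k>N}\Delta_kw_k\big/\min\{N,K-N\}$.*

*Proof:* See Appendix D.

### B. Proposed Algorithm

CS-BE-C estimates (7), follows its solution, and tests whether the empirical optimum can be trusted. If it cannot, CS-BE takes over. Plug-in exploration with a fallback follows [9], [24], and sampling the leader heavily before the test follows [25]. Put

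$$\rho_s=\sqrt{\frac{\ln(2Ks^5)}{2s}},\qquad a_s=2s+s^{0.9},\qquad b_s=s^2+s+\ln K .$$

**Algorithm 2: CS-BE-C.** For epochs $s=1,2,\dots$:

1. *Pilot.* Sweep $\mathcal K$ with depth 1. Hats denote quantities computed from the empirical laws of the $s$ pilot observations of each client. In particular, $\hat{\mathcal S}$ is the empirical optimum. If $\hat\Delta<4\rho_s$, go to step 5.
2. *Reference.* Sweep $\hat{\mathcal S}$ with depth $s^3$, and set $\theta_s=\min_{k\in\hat{\mathcal S}}y_k-\sqrt{b_s/(2s^3)}$.
3. *Plan.* Compute a solution $\hat x$ of the empirical program (7), and play each $\mathcal S$ for $\lfloor a_s\hat x_{\mathcal S}\rfloor$ rounds.
4. *Test.* Let $\tilde z_k$ and $\tilde\nu_k$ be the number and the empirical law of all observations of $k$ made in step 3 of epochs $1,\dots,s$. Certify $\hat{\mathcal S}$ if $\theta_s>0$ and every $k\notin\hat{\mathcal S}$ has $\tilde z_k\ge1$ and
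$$\tilde z_k\,I(\tilde\nu_k,\theta_s)\ge b_s+1+\ln(\tilde z_k+1).\tag{9}$$
5. For $\kappa\lceil e^{s^2}\rceil$ rounds, play $\hat{\mathcal S}$ if it was certified in this epoch. Otherwise continue CS-BE from where it was paused. CS-BE sees only its own rounds.

### C. Upper Bound on Regret

**Theorem 3.** *CS-BE-C satisfies both bounds of Theorem 1. If $\Delta>0$ and $\mu^*<1$, it also satisfies*

$$\limsup_{T\to\infty}\frac{\Sigma(T)}{\ln T}\le C^* .$$

*Proof:* See Appendix E.

The condition $\mu^*<1$ holds whenever delays are positive.

### D. Lower Bound on Regret

Call a policy *consistent* if $\Sigma(T)=o(T^\alpha)$ for every $\alpha>0$ on every instance with independent clients and $\Delta>0$. CS-UCB and both of our algorithms are consistent.

**Theorem 4.** *Suppose that the clients are independent, that $\mu^*<1$, and that only client $N$ has mean $\mu^*$. Then every consistent policy satisfies*

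$$\liminf_{T\to\infty}\frac{\Sigma(T)}{\ln T}\ge C^* .$$

*Proof:* See Appendix F.

On these instances CS-BE-C is exactly asymptotically optimal. For Bernoulli rewards with $\mu^*\in[1/4,3/4]$, we have $I(\nu_k,\mu^*)=\mathrm{kl}(\mu_k,\mu^*)\le16\Delta_k^2/3$. Then (8) gives $C^*\ge3H/32$, so the factor $H$ in (5) is also of the right order.

## V. Numerical Results

Table I evaluates the coefficients of $\ln T$ for independent Bernoulli rewards with means $0.6$ for $k<N$, $0.5$ for $k=N$, and $0.4$ for $k>N$. Here $\Delta_kw_k\approx4.966$ for every $k>N$. The entries come from the formulas, not from simulation. The first row uses the network size of the experiments in [1].

**Table I. Coefficients of $\ln T$.**

| $K$ | $N$ | Bound (1) | Bound from [6], [7] | Optimal $C^*$ |
|---|---|---|---|---|
| 20 | 5 | $1.1\times10^6$ | 74.5 | 14.9 |
| 200 | 20 | $2.6\times10^9$ | 894 | 44.7 |
| 200 | 100 | $1.6\times10^{12}$ | 497 | 4.97 |

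## VI. Conclusions

Exploring slow clients together makes the regret of client scheduling decrease with the number of channels. One policy, with no knowledge of the horizon, attains the minimax rate, the finite-time bound $O(H\ln(2NT))$, and the optimal asymptotic coefficient under the conditions of Theorem 4. We have not treated the availability and fairness constraints of the non-ideal scenario in [1], or the exact coefficient when the $N$-th mean is tied.

## Appendix A: Proof of Proposition 1

After initialization, a client $k>N$ is selected only if its index is at least $1/4$. Hence $z_k(T)=O(\ln T)$. For large $T$, some round $t\in[T/2,T]$ therefore has $\mathcal S(t)=\mathcal S^*$ and $z_N(t-1)\ge T/4$. Comparing the indices of $k$ and $N$ in that round gives

$$z_k(T)\ge(1-o(1))(N+1)\Delta^{-2}\ln T .$$

If $k$ is selected together with another suboptimal client, then a client of mean $3/4$ is left out. The exploration term of $k$ is then at least $1/2$, which requires $z_k(t-1)\le4(N+1)\ln T$. So $k$ is the only suboptimal client selected in at least $(N+1)(\Delta^{-2}-4-o(1))\ln T$ rounds.

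These rounds are disjoint for different $k$, and each costs $\Delta$. The claim follows from $\Delta^{-2}-4\ge\frac34\Delta^{-2}$ and $H=K/(N\Delta)$. ∎

## Appendix B: Proof of Theorem 1

Give each run its own infinite i.i.d. sequence of reward vectors, from which it reads one vector whenever it plays. This preserves the law of the process and defines each phase even if the run is cut off.

For $|\mathcal B|\ge N$, let $\mu^*(\mathcal B)$ be the $N$-th largest mean in $\mathcal B$. In a sweep of depth $n$, put $\xi_k=y_k-\mu_k$. Given the history before the sweep, Hoeffding's inequality bounds each of $\Pr(\xi_k>x)$ and $\Pr(\xi_k<-x)$ by $e^{-2nx^2}$.

We also use the following fact. If $U\ge0$, $q\ge1$ and $\Pr(U>x)\le qe^{-2nx^2}$ for all $x>0$, then

$$(\mathbb EU)^2\le\int_0^\infty\min\{1,qe^{-2nu}\}\,du=\frac{1+\ln q}{2n}.\tag{10}$$

Sweep $j$ of the tournament uses $m_j=\lceil g_\ell/16^j\rceil$ super arms. It takes place only if $m_j\ge2$, in which case $m_j\le2g_\ell16^{-j}$. The duration $D_\ell$ of phase $\ell$ is thus known when the phase starts, and

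$$2d_\ell L_\ell\le g_\ell n_\ell\le D_\ell\le4g_\ell n_\ell\le12d_\ell L_\ell.\tag{11}$$

Define the nonnegative quantities

$$Q_\ell=\mu^*(\mathcal A_\ell)-\mu^*(\mathcal A_{\ell+1}),\qquad R_{\ell+1}=\sum_{t\in\text{phase }\ell+1}\big[\mu^*(\mathcal A_\ell)-\mu(\mathcal S(t))\big],$$

with $R_{\ell+1}=0$ if the run commits after phase $\ell$.

**Lemma 2.** *Given the history of the run at the start of phase $\ell$, we have $\mathbb E[hQ_\ell+R_{\ell+1}]\le217\,\epsilon_\ell D_\ell$.*

*Proof:* We drop the index $\ell$ and mark quantities of phase $\ell+1$ by a prime.

*The tournament.* Consider sweep $j$. Suppose that the $N$ best clients of $\mathcal B_j$ have $\xi_k\ge-x$, and that at most $|\mathcal B_{j+1}|-N$ clients have $\xi_k>x$. Either those $N$ best clients all survive, or every survivor has $y_k\ge\mu^*(\mathcal B_j)-x$. In the latter case, at least $N$ survivors have $\mu_k\ge\mu^*(\mathcal B_j)-2x$. In both cases,

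$$\mu^*(\mathcal B_j)-\mu^*(\mathcal B_{j+1})\le2x.\tag{12}$$

We have $|\mathcal B_j|\le16Nm_{j+1}$ and $|\mathcal B_{j+1}|-N+1\ge m_{j+1}$. By a union bound and Markov's inequality, (12) fails with probability at most

$$\Big(N+\frac{|\mathcal B_j|}{|\mathcal B_{j+1}|-N+1}\Big)e^{-2^{j+1}nx^2}\le17Ne^{-2^{j+1}nx^2}.$$

Now apply (10), using $n\ge2\epsilon^{-2}\ln(8N)$ and $1+\ln(17N)\le2\ln(8N)$. The left side of (12) has expectation at most $\sqrt2\,\epsilon2^{-j/2}$. Summing over $j$, the loss $X=\mu^*(\mathcal A)-\mu(\mathcal W)$ satisfies $\mathbb EX\le5\epsilon$.

*The loss from elimination.* From here on, $\xi_k$ refers to the closing sweep. Since $\mathcal W\subseteq\mathcal A'$, we have $Q\le X$. Moreover, $Q=0$ unless one of the $N$ best clients of $\mathcal A$, say $k$, is removed.

Let $k'$ have the smallest mean in $\mathcal W$, so that $\mu_k\ge\mu_{k'}$. Removal of $k$ implies $y_k<y_{k'}-\epsilon$, and hence $\xi_k<-\epsilon/2$ or $\xi_{k'}>\epsilon/2$. Given the tournament, the probability that this happens for some such $k$ is at most

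$$(N+1)e^{-n\epsilon^2/2}\le2Ne^{-L}\le\frac d{4h}.$$

Therefore $h\,\mathbb EQ\le\frac54d\epsilon\le\epsilon D$.

*The next phase.* Put

$$Y=\max_{k\in\mathcal W}(-\xi_k)^+,\qquad \zeta_k=(\xi_k-\epsilon)^+,\qquad V=\sum_{k\in\mathcal A}\zeta_k^2 .$$

By (10), $\mathbb EY\le\epsilon/2$. Since $\Pr(\zeta_k>x)\le e^{-2n\epsilon^2}e^{-2nx^2}$, we also have $\mathbb EV\le Ng\,e^{-2n\epsilon^2}/(2n)\le g\epsilon^2$. The elimination rule gives

$$\mu^*(\mathcal A)-\mu_k\le X+Y+2\epsilon+\zeta_k\qquad\text{for all }k\in\mathcal A'.$$

In a sweep with $m$ super arms, each client belongs to at most two of them. By Cauchy–Schwarz, the sum of $\max_{k\in\mathcal S}\zeta_k$ over these super arms is at most $\sqrt{2mV}$. Summing over the sweeps of the next phase,

$$\begin{aligned}R'&\le4g'n'(X+Y+2\epsilon)+n'\sqrt{2g'V}+\sum_{j\ge0}2^jn'\sqrt{4g'16^{-j}V}\\&\le4g'n'(X+Y+2\epsilon)+6n'\sqrt{g'V}.\end{aligned}$$

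For each $c>0$, the function $x\mapsto\sqrt x\,[\ln(8N)+\ln^+(c/x)]$ is nondecreasing, because $\ln(8N)\ge2$. As $g'\le g$, this gives the deterministic bounds

$$n'\sqrt{g'}\le12\cdot4^\ell L\sqrt g\le6n\sqrt g,\qquad g'n'\le6gn .$$

Consequently $\mathbb ER'\le(24\cdot7.5+36)\,gn\epsilon\le216\,\epsilon D$. ∎

**Step 1: The meters control the regret.** Let $M_a(t)$ be the meter of copy $a$ after $t$ of its own rounds. Let $T_a$ be the number of rounds it receives among the first $T$.

Consider one run, which lasts at most $h$ rounds. A round in phase 0 costs at most $1=\epsilon_0$. A round in phase $\ell+1$ costs $\sum_{i<\ell}Q_i+\mu^*(\mathcal A_\ell)-\mu(\mathcal S(t))$. A round after commitment to $\mathcal A_\ell$ costs $\sum_{i<\ell}Q_i$. The cost of the run up to round $T$ is thus at most

$$\#\{\text{rounds played in phase }0\}+\sum_{\ell\text{ completed}}(hQ_\ell+R_{\ell+1}).$$

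Condition on the reward sequences of all other runs and on this run's history before phase $\ell$. This determines the whole meter path of the other copy. It also determines the meter path of this copy until the phase or the run ends. Hence it determines whether phase $\ell$ is completed within the run and by round $T$. Lemma 2 therefore applies term by term, and

$$\Sigma(T)\le218\,\mathbb E[M_1(T_1)+M_2(T_2)].$$

The two meters never differ by more than 1, so

$$\Sigma(T)\le218\big(1+2\min\{\mathbb EM_1(T),\mathbb EM_2(T)\}\big).\tag{13}$$

**Step 2: The first meter.** Put $\Lambda=\ln(8N)$. For a run of length $h$, let $u=\sqrt{h/(\kappa\Lambda)}$. Rounds in phases with $2^\ell>u$ add at most $h/u=\sqrt{\kappa\Lambda h}$ in total. For the other phases, (11), $d_\ell\le\kappa4^\ell$ and $\ln^+x\le4x^{1/4}$ give

$$\sum_{2^\ell\le u}\epsilon_\ell D_\ell\le12\sum_{2^\ell\le u}\big(\kappa\Lambda2^\ell+4\kappa^{3/4}h^{1/4}2^{\ell/2}\big)\lesssim\sqrt{\kappa\Lambda h}.$$

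Summing over $h=2^i\le T$ yields $M_1(T)\lesssim\sqrt{\kappa\Lambda T}$. With (13), this proves (4).

**Step 3: The second meter.** Consider a run of length $p$ with $h=p^3$. Call phase $\ell$ *accurate* if, in each of its sweeps, all errors satisfy $|\xi_k|\le\sqrt{L_\ell/(2n)}$, where $n$ is the depth of that sweep.

A phase produces at most $4Ng_\ell$ estimates. It is therefore inaccurate with conditional probability at most

$$8Ng_\ell e^{-L_\ell}\le g_\ell d_\ell/h\le D_\ell^2/h .$$

Whether a phase ends within $p$ rounds is known at its start, and the durations of such phases sum to at most $p$. So some completed phase is inaccurate with probability at most $p^2/h=1/p$. This event adds at most 1 to the expected meter.

Suppose that all completed phases are accurate. Errors in the closing sweep of phase $\ell$ are then at most $\epsilon_\ell/2$, so no member of $\mathcal S^*$ is removed. Applying (12) with $x=2^{-j/2}\epsilon_\ell/2$ gives $X\le4\epsilon_\ell$. Each $k\in\mathcal A_{\ell+1}$ thus has

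$$\Delta_k\le X+2\epsilon_\ell\le12\epsilon_{\ell+1}.$$

Phase $\ell$ starts only if $\mathcal A_\ell$ contains a suboptimal client. In every phase that starts, including phase 0, all $k\in\mathcal A_\ell$ therefore satisfy $\max\{\Delta_k,\Delta\}\le12\epsilon_\ell$. By (11) and $g_\ell\le2|\mathcal A_\ell|/N$, the run adds at most

$$\frac{24\ln(8Nh)}N\sum_{k=1}^K\ \sum_{\ell:\,2^\ell\le12/\max\{\Delta_k,\Delta\}}2^\ell\le576H\ln(8Np^3)\lesssim H\ln p .$$

The last run begun within $T$ rounds has $p_i\le\max\{2N,T^2\}$, and $\ln p_i$ doubles from run to run. Hence $\mathbb EM_2(T)\lesssim H\ln(2NT)$. With (13), this proves (5). ∎

## Appendix C: Proof of Theorem 2

We use the following inequality from [26]. If two instances with independent clients differ only in client $k$, and $Z\in[0,1]$ is a function of the first $T$ rounds, then

$$\mathbb E[z_k(T)]\,\mathrm{KL}(\nu_k,\nu_k')\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z).\tag{14}$$

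The comparison below, which adds one good client, is inspired by the subset-selection lower bound of [27]. Let

$$\epsilon=\frac14\min\Big\{1,\sqrt{\frac{K\ln(N+1)}{NT}}\Big\}.$$

Under $\mathbb P_{\mathcal G}$, the rewards are independent Bernoulli variables with mean $1/2+\epsilon$ on $\mathcal G$ and $1/2$ elsewhere. Since $\epsilon\le1/4$, we have $\mathrm{kl}(1/2,1/2+\epsilon)\le8\epsilon^2/3$.

Fix $t\le T$. Over all pairs $(\mathcal G,k)$ with $|\mathcal G|=N$ and $k\notin\mathcal G$, let $\bar p$ be the average of $\mathbb P_{\mathcal G}(\mathcal S(t)=\mathcal G)$. Let $\bar q$ be the average of $\mathbb P_{\mathcal G\cup\{k\}}(\mathcal S(t)=\mathcal G)$. For a fixed union $\mathcal G\cup\{k\}$, the $N+1$ events involved are disjoint. Hence $\bar q\le1/(N+1)$.

The average of $\mathbb E_{\mathcal G}z_k(T)$ is at most $\min\{T,NT/(K-N)\}\le2NT/K$. By (14) and the joint convexity of $\mathrm{kl}$,

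$$\mathrm{kl}(\bar p,\bar q)\le\frac{16NT\epsilon^2}{3K}\le\frac13\ln(N+1).$$

If $\bar p\ge0.9$, its binary entropy is below $0.33$, and so

$$\mathrm{kl}(\bar p,\bar q)\ge0.9\ln(N+1)-0.33\ge0.4\ln(N+1).$$

This is a contradiction, so $\bar p<0.9$ for every $t\le T$. Under $\mathbb P_{\mathcal G}$ with $|\mathcal G|=N$, every super arm other than $\mathcal G$ costs $\epsilon$. The regret averaged over $\mathcal G$ is therefore at least $\epsilon T/10$. ∎

## Appendix D: Proof of Lemma 1

Consider the following program in the variables $u_j$ and $v_{jk}$, for $N<k\le j\le K$:

$$\min\sum_j\Delta_ju_j\quad\text{s.t.}\quad0\le v_{jk}\le u_j,\qquad\sum_kv_{jk}\le Nu_j,\qquad\sum_jv_{jk}\ge w_k.\tag{15}$$

A feasible $x$ for (7) gives a feasible point of equal cost. Let $u_j$ be the total weight of the super arms whose largest index is $j$, and let $v_{jk}$ be the weight of those among them that contain $k$.

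For the converse we use McNaughton's wrap-around rule [28]. For each $j$, place intervals of lengths $v_{jk}$ consecutively in $[0,Nu_j)$. Cut this range into $N$ pieces of length $u_j$, one per channel. Since $v_{jk}\le u_j$, no client occupies two channels at once. Fill idle channels with distinct clients of $\mathcal S^*$. This gives $O(K)$ super arms of total weight $u_j$, each with gap at most $\Delta_j$. Thus (7) and (15) are equivalent.

The lower bounds in (8) follow from $\Delta(\mathcal S)\ge\Delta_k$ for $k\in\mathcal S$, and from $\Delta(\mathcal S)\ge\frac1N\sum_{k\in\mathcal S}\Delta_k$.

For the upper bound we use list scheduling [29]. In the order $k=K,\dots,N+1$, give client $k$ the first free channel for a time $w_k$, and fill idle channels as before. All clients with gap larger than $u$ finish by time

$$\frac1N\sum_{k:\Delta_k>u}w_k+\max_{k:\Delta_k>u}w_k .$$

The cost equals $\int_0^1\sum_{\mathcal S:\Delta(\mathcal S)>u}x_{\mathcal S}\,du$, so integration gives the middle inequality in (8). The last inequality follows from $w_k\le1/(2\Delta_k^2)$ and $\int_0^\infty\frac{du}{2\max\{u,\Delta\}^2}=1/\Delta$.

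Finally, suppose that the suboptimal clients share one law, so that $w_k=w$. Take $u_K=w\max\{1,(K-N)/N\}$, $v_{Kk}=w$, and all other variables zero. This point attains the lower bound in (8). ∎

## Appendix E: Proof of Theorem 3

Let steps 1–3 read from a reward sequence independent of those of CS-BE. The number $T'\le T$ of rounds given to CS-BE is then independent of its rewards. These rounds contribute $\mathbb E\,\Sigma^{\rm BE}(T')\le\Sigma^{\rm BE}(T)$, where $\Sigma^{\rm BE}$ is the regret function of CS-BE. At most $s_T=1+\sqrt{\ln^+(T/\kappa)}$ epochs begin by round $T$.

**Step 1: False certificates.** We use a mixture martingale as in [30]. Fix $k$ with $0<\mu_k<1$. Let $Z_1,Z_2,\dots$ be its observations in step 3, continued by fresh draws if there are finitely many. They are i.i.d. with law $\nu_k$. Define

$$f_z(\lambda)=\prod_{i\le z}\Big(1-\lambda+\lambda\frac{1-Z_i}{1-\mu_k}\Big),\qquad W_z=\int_0^1f_z(\lambda)\,d\lambda .$$

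Then $W_z$ is a nonnegative martingale with mean 1.

Let $\lambda^*$ maximize $f_z$, and put $\beta=1/(z+1)$. Each factor of $f_z$ is affine and nonnegative on $[0,1]$. As in [31], this gives $f_z\ge(1-\beta)^zf_z(\lambda^*)$ on the interval $(1-\beta)\lambda^*+[0,\beta]$. By (6), at $z=\tilde z_k$,

$$W_z\ge\frac{\exp\big(zI(\tilde\nu_k,\mu_k)\big)}{e(z+1)} .$$

Since $I$ is nondecreasing in its second argument, (9) together with $0<\theta_s<\mu_k$ forces $\sup_zW_z\ge e^{b_s}$. By Ville's inequality, this has probability at most $e^{-b_s}$. If $\mu_k=1$, then $I(\tilde\nu_k,\theta_s)=0$ and (9) fails.

Now suppose that a suboptimal $\hat{\mathcal S}$ is certified in epoch $s$. One possibility is $\theta_s>\mu(\hat{\mathcal S})$, which has probability at most $e^{-b_s}$ by Hoeffding's inequality. Otherwise, some $k\in\mathcal S^*\setminus\hat{\mathcal S}$ satisfies (9) with $0<\theta_s<\mu_k$. The total probability is at most $(N+1)e^{-b_s}\le e^{-s^2-s}$. Over all epochs, false certificates therefore cost at most $2\kappa$ in expectation.

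**Step 2: Finite-time bounds.** If steps 2 and 3 of the algorithm are executed, Lemma 1 and (3) give

$$\sum_{\mathcal S}\hat x_{\mathcal S}\le\hat H/\hat\Delta\le\kappa/\hat\Delta^2\le\kappa s/8 .$$

Since $a_s\le3s$, these two steps last at most $2\kappa s^3$ rounds. For $T\ge\kappa$, it follows that

$$\Sigma(T)\le\Sigma^{\rm BE}(T)+2\kappa+3\kappa s_T^4\lesssim\Sigma^{\rm BE}(T)+\sqrt{\kappa T}.$$

For $T<\kappa$, we have $\Sigma(T)\le T\le\sqrt{\kappa T}$. This proves (4).

Now let $\Delta>0$, and let $\mathcal E_s$ be the event that $|\hat\mu_k-\mu_k|\le\rho_s$ for all $k$. Its complement has probability at most $s^{-5}$. On these complements, steps 2 and 3 cost at most $\sum_s2\kappa s^{-2}\le4\kappa$ in expectation.

Let $P_s$ be the cost of steps 2 and 3 in epoch $s$, multiplied by the indicator of $\mathcal E_s$. If they are executed on $\mathcal E_s$, then $\hat{\mathcal S}=\mathcal S^*$ and $|\hat\Delta_k-\Delta_k|\le2\rho_s\le\hat\Delta_k/2$ for $k>N$. Step 2 then costs nothing, and

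$$P_s\le a_s\,\hat C^*\max_{k>N}\frac{\Delta_k}{\hat\Delta_k}\le\frac32a_s\hat H\le\frac94a_sH.\tag{16}$$

Adding the pilot rounds,

$$\Sigma(T)\le\mathbb E\,\Sigma^{\rm BE}(T')+\kappa(s_T+6)+\sum_{s\le s_T}\mathbb EP_s.\tag{17}$$

Since $\kappa\le2H$ and $s_T^2\le2+2\ln T$, this proves (5).

**Step 3: Continuity of $I$.** Fix $\bar\theta<1$. Let $\nu,\nu'$ have distribution functions $F,F'$, let $\theta,\theta'\in(0,\bar\theta]$, and suppose that $\delta=\|F-F'\|_\infty+|\theta-\theta'|\le1$.

The objective in (6) is concave in $\lambda$, vanishes at $\lambda=0$, and is at most $\ln\frac1{1-\bar\theta}$. Restricting to $\lambda\le1-\eta$ therefore lowers its maximum by at most $\eta\ln\frac1{1-\bar\theta}$. On the restricted range, the integrand is Lipschitz in each of $Z$ and $\theta$ with constant $\eta^{-1}(1-\bar\theta)^{-2}$. Taking $\eta=\sqrt\delta$ gives, for a constant $c(\bar\theta)$,

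$$|I(\nu,\theta)-I(\nu',\theta')|\le c(\bar\theta)\sqrt\delta.\tag{18}$$

**Step 4: Eventual certification.** Assume $\Delta>0$ and $\mu^*<1$, so that $0<\mu^*<1$. The statements in this step hold almost surely for all large $s$. Implied constants may depend on the instance and the sample path.

By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, an empirical distribution function based on $n$ samples is eventually within $\sqrt{\ln n/n}$ of the true one. Hence $\hat{\mathcal S}=\mathcal S^*$ and $\hat\Delta\ge4\rho_s$. By (18), $\hat w_k=w_k+O(s^{-1/5})$. Hoeffding's inequality and Borel–Cantelli give $\theta_s=\mu^*+O(s^{-1/2})$.

Rounding the plan loses $O(1)$ observations per epoch, and $\sum_{i\le s}a_i\ge s^2+s^{1.9}/2$. Thus, for $k>N$,

$$w_k\big(s^2+s^{1.9}/2\big)-O(s^{1.8})\le\tilde z_k\le\kappa s^3 .$$

Applying (18) again gives $I(\tilde\nu_k,\theta_s)=1/w_k+O(s^{-1/4})$. The left side of (9) is therefore at least $s^2+s^{1.9}/2-O(s^{1.8})$, while the right side is $s^2+O(s)$. So $\mathcal S^*$ is certified in all but finitely many epochs.

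**Step 5: The limit.** By Step 4, $T'$ stays bounded almost surely as $T\to\infty$. The ratio $\Sigma^{\rm BE}(T')/\ln T$ thus tends to zero almost surely, and by (5) it is uniformly bounded for $T\ge2$. The first term of (17) is therefore $o(\ln T)$. The second term is $O(\sqrt{\ln T})$.

For large $s$, rescaling an optimal solution of (7) shows that

$$\hat C^*\le C^*\max_{k>N}\frac{\hat w_k}{w_k}\ \max_{k>N}\frac{\hat\Delta_k}{\Delta_k}.$$

By (16), $\limsup_sP_s/a_s\le C^*$ almost surely, and $P_s/a_s\le9H/4$. The reverse Fatou lemma gives $\limsup_s\mathbb EP_s/a_s\le C^*$. Since $\sum_{s\le s_T}a_s=(1+o(1))\ln T$, the claim follows from (17). ∎

## Appendix F: Proof of Theorem 4

Fix $k>N$. Replace $\nu_k$ by a law $\nu_k'$ with mean $\mu_k'>\mu^*$ and $\mathrm{KL}(\nu_k,\nu_k')<\infty$. Exactly the clients $1,\dots,N-1$ and $k$ now have means above $\mu^*$. They form the unique optimal super arm, so every super arm omitting $k$ has a positive gap.

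Consistency on the two instances gives $\mathbb Ez_k(T)=o(T^\alpha)$ and $T-\mathbb E'z_k(T)=o(T^\alpha)$ for every $\alpha>0$. Applying (14) with $Z=z_k(T)/T$,

$$\mathbb E[z_k(T)]\,\mathrm{KL}(\nu_k,\nu_k')\ge\Big(1-\frac{\mathbb Ez_k(T)}T\Big)\ln\frac T{T-\mathbb E'z_k(T)}-\ln2\ge(1-o(1))\ln T .$$

Optimizing over $\nu_k'$ gives $\liminf_T\mathbb Ez_k(T)/\ln T\ge w_k$.

Fix $\eta\in(0,1)$, and let $x_{\mathcal S}$ be the expected number of plays of $\mathcal S$ divided by $(1-\eta)\ln T$. For large $T$ this vector is feasible for (7), so $\Sigma(T)\ge(1-\eta)C^*\ln T$. Letting $\eta\to0$ completes the proof. ∎

## References

[1] W. Xia, T. Q. S. Quek, K. Guo, W. Wen, H. H. Yang, and H. Zhu, "Multi-armed bandit based client scheduling for federated learning," arXiv:2007.02315, 2020.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

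[3] D. Ben Ami, K. Cohen, and Q. Zhao, "Client selection for generalization in accelerated federated learning: A multi-armed bandit approach," arXiv:2303.10373, 2023.

[4] W. Chen, Y. Wang, Y. Yuan, and Q. Wang, "Combinatorial multi-armed bandit and its extension to probabilistically triggered arms," *J. Mach. Learn. Res.*, 2016.

[5] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson, "Matroid bandits: Fast combinatorial optimization with learning," in *Proc. UAI*, 2014.

[6] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I," *IEEE Trans. Autom. Control*, 1987.

[7] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," in *Proc. ICML*, 2015.

[8] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

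[9] R. Combes, S. Magureanu, and A. Proutiere, "Minimal exploration in structured stochastic bandits," in *Proc. NeurIPS*, 2017.

[10] T. Cuvelier, R. Combes, and E. Gourdin, "Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time," arXiv:2102.07254, 2021.

[11] Y. Du, Y. Kuroki, and W. Chen, "Combinatorial pure exploration with bottleneck reward function," in *Proc. NeurIPS*, 2021.

[12] N. Åkerblom, F. S. Hoseini, and M. Haghir Chehreghani, "Online learning of network bottlenecks via minimax paths," arXiv:2109.08467, 2021.

[13] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NeurIPS*, 2016.

[14] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[15] E. Lim, V. Y. F. Tan, and H. Soh, "Stochastic bandits for egalitarian assignment," arXiv:2410.05856, 2024.

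[16] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[17] S. Kalyanakrishnan and P. Stone, "Efficient selection of multiple bandit arms: Theory and practice," in *Proc. ICML*, 2010.

[18] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, 2010.

[19] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[20] T. Lattimore, "Refining the confidence level for optimistic bandit strategies," *J. Mach. Learn. Res.*, 2018.

[21] A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett, "Regret bound balancing and elimination for model selection in bandits and RL," arXiv:2012.13045, 2020.

[22] L. Besson and E. Kaufmann, "What doubling tricks can and can't do for multi-armed bandits," arXiv:1803.06971, 2018.

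[23] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *Proc. COLT*, 2010.

[24] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *Proc. AISTATS*, 2017.

[25] T. Jin, P. Xu, X. Xiao, and Q. Gu, "Double explore-then-commit: Asymptotic optimality and beyond," in *Proc. COLT*, 2021.

[26] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[27] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, "PAC subset selection in stochastic multi-armed bandits," in *Proc. ICML*, 2012.

[28] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, 1959.

[29] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, 1966.

[30] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," in *Proc. NeurIPS*, 2021.

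[31] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, 1999.
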